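# A sharp penalty and the minimax rate for selecting the length of a principal curve

Claude

*Autonomous unpublished manuscript*

**Abstract** – We observe $n$ unknown points of $\mathbb R^d$ with Gaussian noise of level $\sigma$, and estimate them by projection on a principal curve whose length is chosen by penalized least squares. Fischer (2013) proved an oracle inequality for this procedure, with a penalty that is never smaller than $\sigma^2d$, the risk of the raw data. We prove the oracle inequality for an explicit penalty that depends on the dimension only through $d/n$, apart from a truncation at order $\sigma^2d$. No weights and no condition on the noise level are needed. Neither of the two numerical constants in the penalty can be lowered. We also determine the minimax risk, up to absolute constants, for every sample size, dimension, noise level, length and pair of endpoints. The selected curve attains this risk simultaneously for all lengths larger than $\sigma$.

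**Index terms** – Principal curves, model selection, oracle inequality, minimal penalty, minimax rate.

**AMS Mathematics Subject Classification:** 62G08, 62G05, 62C20.

## 1 Introduction

A principal curve summarizes a cloud of points by a one-dimensional set that need not be straight. The notion goes back to Hastie and Stuetzle [11]. In the version of Kégl, Krzyżak, Linder and Zeger [13], the curve $\mathbf f$ minimizes

$$\Delta_n(\mathbf f)=\frac1n\sum_{i=1}^n\inf_t|X_i-\mathbf f(t)|^2$$

under a bound on its length. This bound has to be chosen from the data, since a long enough curve visits every observation.

Fischer [9] studied this choice in the model $X_i=x_i^\star+\sigma\xi_i$ with Gaussian noise, for curves joining two given points $F$ and $G$. The loss is the mean squared distance between the $x_i^\star$ and the projections of the $X_i$ on the selected curve. For a length $\ell$, put $\lambda=(\ell^2-|F-G|^2)^{1/2}$. In units where squared norms are divided by $d$, Theorem 2.2 of [9] gives an oracle inequality for

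$$\mathrm{pen}(\ell)\ge\eta\sigma^2\left[16\kappa^2\left(\ln\frac{\ell^{1/d}\lambda^{1-1/d}}{2\kappa\sqrt\pi\,\sigma}+\pi\right)+\frac{4w_\ell}{nd}\right].\tag{1}$$

Here $\eta>1$, $\kappa$ is the constant of Dudley's entropy bound, and the weights satisfy $\sum_\ell e^{-w_\ell}<\infty$. The result requires $\sigma$ to be small compared with $\lambda$ for every candidate length, which makes the logarithm positive. In ordinary Euclidean units, the penalty (1) therefore exceeds $\eta\sigma^2d$. The resulting bound cannot show that projecting on the curve is better than keeping the observations unchanged. Fischer points out in [9, Remark 4.1] that her entropy estimate is probably too large, because it ignores that all $n$ points lie on the same curve.

Other results on length selection use different criteria. Biau and Fischer [2] bound the excess distortion for bounded observations, and Delattre and Fischer [6] prove Hausdorff consistency, without a rate, when the noise vanishes. For the loss considered here, the closest work we know is that of Flammarion, Mao and Rigollet [10] on matrices with monotone or unimodal columns and permuted rows. Their bound combines a term in $n^{-2/3}$ with a cost $\sigma^2\ln n$ per row for the unknown order, and is optimal up to logarithms outside a regime of very small variation.

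Saha and Guntuboyina [19] compare empirical Bayes denoising with an oracle Bayes rule, with bounds designed for fixed $d$. Fefferman, Gangopadhyay, Lassas, Marty and Narayanan [8] denoise by projecting on an estimated convex hull, assuming a lower mass bound on the law of the latent points. Finally, Neykov [17] and Prasadan and Neykov [18] express minimax rates over convex and star-shaped sets through local entropies. Their characterization leaves the entropy to be computed and does not provide a penalty for least squares.

In this paper we replace (1), in ordinary Euclidean units, by $\eta\psi(\ell)$ with any $\eta>1$, where

$$\psi(\ell)=\sigma^2\min\left\{\left[\sqrt{2\ln\Big(1+\frac{\ell-|F-G|}{\sigma}\Big)}+\sqrt3\,\Big(\frac{d\lambda}{4n\sigma}\Big)^{1/3}\right]^2,\ d\right\}.\tag{2}$$

The oracle inequality becomes false if either $2$ or $\sqrt3$ is replaced by a smaller number and $\eta$ is close to one. The risk bound it yields is minimax up to a constant factor, with no logarithmic loss.

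Section 2 presents the complexity estimates and the oracle inequality. Section 3 contains the two optimality theorems. All proofs are given in Section 4.

## 2 Length selection

Let $n\ge1$ and $d\ge2$. We write $|\cdot|$ for the ordinary Euclidean norm. For $n$-tuples of vectors, we set

$$\langle\mathbf x,\mathbf y\rangle_n=\frac1n\sum_{i=1}^nx_i\cdot y_i,\qquad\|\mathbf x\|_n^2=\langle\mathbf x,\mathbf x\rangle_n.$$

Our losses and penalties must be divided by $d$ to match the normalization of [9]. We observe

$$\mathbf X=\mathbf x^\star+\sigma\boldsymbol\xi,$$

where $\mathbf x^\star\in(\mathbb R^d)^n$ is arbitrary, $\sigma>0$ is known, and $\xi_1,\dots,\xi_n$ are independent standard Gaussian vectors.

Fix $F,G\in\mathbb R^d$, possibly equal, and put $D=|F-G|$. For $\ell\ge D$, let $\mathcal C_\ell$ be the set of all $\mathbf x$ whose $n$ points lie, in any order, on one curve from $F$ to $G$ of length at most $\ell$. Requiring length exactly $\ell$ gives the same set, since a detour can always be added. Minimizing $\|\mathbf X-\mathbf x\|_n^2$ over $\mathcal C_\ell$ amounts to minimizing $\Delta_n$ over these curves and projecting the data on a minimizer.

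We use the notation

$$\tau=\ell-D,\qquad\lambda=\sqrt{\ell^2-D^2},\qquad q=\frac{d\lambda}{n},$$

$$A(\ell)=2\sigma^2\ln\Big(1+\frac\tau\sigma\Big),\qquad B(\ell)=3\Big(\frac{\sigma^2q}{4}\Big)^{2/3}.$$

Thus $\tau\le\lambda\le\ell$, and (2) reads $\psi=\min\{(\sqrt A+\sqrt B)^2,\sigma^2d\}$.

Choose coordinates in which $F=0$ and $G=(D,0,\dots,0)$. We call the last $d-1$ coordinates *transverse*. Every curve under consideration has a 1-Lipschitz parameterization $\mathbf f=(f_1,g):[0,\ell]\to\mathbb R\times\mathbb R^{d-1}$ with $\mathbf f(0)=F$ and $\mathbf f(\ell)=G$. The first lemma explains the roles of $\tau$ and $\lambda$.

**Lemma 2.1.** *For all $t\in[0,\ell]$, we have $t-\tau\le f_1(t)\le t$. The transverse part $g$ starts and ends at $0$ and has length at most $\lambda$.*

We measure the size of a nonempty bounded set $T$ of $n$-tuples by its Gaussian width

$$w(T)=\mathbb E\sup_{\mathbf x\in T}\langle\boldsymbol\xi,\mathbf x\rangle_n,$$

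where $\boldsymbol\xi$ is standard Gaussian of the appropriate dimension. We begin with points whose order along the curve is known. The coefficient $1$ of the first term below is the source of the constant in $B$.

**Lemma 2.2.** *Let $p\ge1$, and let $\mathcal V$ be the set of $\mathbf g\in(\mathbb R^p)^n$ such that $\sum_{i=0}^n|g_{i+1}-g_i|\le\lambda$, where $g_0=g_{n+1}=0$. If $T\subset\mathcal V$ is contained in a $\|\cdot\|_n$-ball of radius $r$, with any center, then*

$$w(T)\le\sqrt{rp\lambda/n}+\sqrt2\,r.$$

A union bound over the $n!$ orders would now add a term $\sigma^2\ln n$ to the penalty. We avoid it by chaining in the arc length parameter. By Lemma 2.1, the first coordinate of a point determines this parameter up to $\tau$.

**Lemma 2.3.** *Let $r\ge1$ and $H=\ln(41r(1+\tau))$. If $T=\{\mathbf x\in\mathcal C_\ell:\|\mathbf x-\mathbf x^\star\|_n\le r\}$ is nonempty, then*

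$$w(T)\le\sqrt{qr}+4\sqrt q+(r+2)\sqrt{2H}+10r.$$

Because the models are nested, this estimate can be made uniform in $\ell$ and $r$ without changing its leading terms.

**Lemma 2.4.** *Suppose $\sigma=1$ and let $\varepsilon>0$. There is a random variable $Z\ge0$, whose expectation is bounded by a constant depending only on $\varepsilon$, with the following property. For all $\ell\ge D$ and all $\mathbf x\in\mathcal C_\ell$, writing $r=\|\mathbf x-\mathbf x^\star\|_n$,*

$$2\langle\boldsymbol\xi,\mathbf x-\mathbf x^\star\rangle_n\le2r\sqrt A+2\sqrt{qr}+\varepsilon(r^2+A+B)+Z.\tag{3}$$

Let $\mathcal L\subset[D,\infty)$ be any nonempty set of lengths. For each $\ell\in\mathcal L$, let $\mathcal S_\ell$ be a nonempty subset of $\mathcal C_\ell$. This allows restricted classes of curves, such as polygonal lines. Given $\mathrm{pen}:\mathcal L\to[0,\infty)$, let $(\hat\ell,\tilde{\mathbf x})$ be a measurable minimizer of

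$$\|\mathbf X-\mathbf x\|_n^2+\mathrm{pen}(\ell),\qquad\ell\in\mathcal L,\quad\mathbf x\in\mathcal S_\ell.\tag{4}$$

A minimizer exists, for instance, if $\mathcal L$ is closed, $\mathcal S_\ell=\mathcal C_\ell$ and $\mathrm{pen}=\eta\psi$. Indeed, $\psi$ is continuous and nondecreasing, and $\mathbf X\in\mathcal C_\ell$ for large $\ell$, so the minimization reduces to a compact set.

Our main result is the following.

**Theorem 2.1.** *Let $\eta>1$ and $K>\eta/(\eta-1)$. Suppose that*

$$\mathrm{pen}(\ell)\ge\eta\,\psi(\ell)\qquad\text{for all }\ell\in\mathcal L.$$

*Then, for every $\mathbf x^\star\in(\mathbb R^d)^n$, any minimizer of (4) satisfies*

$$\mathbb E\|\tilde{\mathbf x}-\mathbf x^\star\|_n^2\le K\inf_{\ell\in\mathcal L}\Big\{\inf_{\mathbf y\in\mathcal S_\ell}\|\mathbf y-\mathbf x^\star\|_n^2+\mathrm{pen}(\ell)\Big\}+C\sigma^2,\tag{5}$$

*where $C$ depends only on $\eta$ and $K$.*

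Theorem 2.1 contains the oracle inequality of [9]. Under the assumptions made there, a penalty satisfying (1) is at least $\eta\sigma^2d\ge\eta\psi$ in our units, and it absorbs the remainder $C\sigma^2$. The weights, the countability of $\mathcal L$ and the restriction on $\sigma$ are no longer needed. In particular, straight and nearly straight curves are allowed.

The gain is largest in high dimension. Take $\mathrm{pen}=\eta\psi$, and suppose that $\mathbf x^\star\in\mathcal S_\ell$ and $n\ge d\lambda/\sigma$. Then the risk is at most of order

$$\sigma^2\ln\Big(2+\frac{\ell-D}{\sigma}\Big),$$

whatever the dimension, while the bound of [9] is at least $\sigma^2d$. If $\ell-D$ is of order $\sigma$, the improvement is by a factor of order at least $d$.

The two terms of the penalty have different meanings. The term $B$ pays for learning the curve, and it vanishes as $n\to\infty$. The term $A$ pays for deciding which part of the curve each observation comes from, a difficulty that remains when the curve is known.

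## 3 Optimality results

We first compare (5) with the minimax risk

$$R(\ell)=\inf_{\hat{\mathbf x}}\sup_{\mathbf x^\star\in\mathcal C_\ell}\mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|_n^2.$$

The infimum is over all estimators, which may use $\ell$ and need not be projections on a curve.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $d\ge2$, $\sigma>0$ and $\ell\ge D\ge0$,*

$$c\,\rho(\ell)\le R(\ell)\le C\rho(\ell),\qquad\text{where}\quad\rho(\ell)=\min\{\ell^2,\sigma^2\}+\min\{\lambda^2,\psi(\ell)\}.$$

*Moreover, take $\mathcal L=[D,\infty)$, $\mathcal S_\ell=\mathcal C_\ell$ and $\mathrm{pen}=\eta\psi$ with $\eta>1$. Then, for all $\ell\ge\max\{D,\sigma\}$,*

$$\sup_{\mathbf x^\star\in\mathcal C_\ell}\mathbb E\|\tilde{\mathbf x}-\mathbf x^\star\|_n^2\le C(\eta)R(\ell).$$

We next show that the penalty is minimal in the sense of Birgé and Massart [4]. Because of the remainder $C\sigma^2$ in (5), its constants only matter when $\psi/\sigma^2$ is large.

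Consider a sequence of problems in which $n,d,\sigma,F,G$ and a length $L>D$ may all vary. Evaluate $A,B,\lambda$ at $L$, put $M=\max\{A,B\}$, and assume

$$\frac M{\sigma^2}\to\infty,\qquad\frac M{\sigma^2d}\to0,\qquad\frac M{\lambda^2}\to0.\tag{6}$$

We place the true points on the segment $[F,G]$, so that $\mathbf x^\star\in\mathcal C_D$:

$$x_i^\star=F\quad\text{if }A\ge B,\qquad x_i^\star=F+\frac{i}{n+1}(G-F)\quad\text{if }A<B.\tag{7}$$

Let $\hat{\mathbf x}_L$ be a least squares estimator on $\mathcal C_L$. The amount by which it overfits is

$$\Omega=\|\mathbf X-\mathbf x^\star\|_n^2-\|\mathbf X-\hat{\mathbf x}_L\|_n^2.$$

**Lemma 3.1.** *Under (6) and (7), $\Omega\ge(1-o_{\mathbb P}(1))M$.*

**Theorem 3.2.** *Assume (6) and (7).*

*(a) Fix $\delta\in(0,1)$. Let $\mathcal L\subset[D,L]$ contain $L$, and take $\mathcal S_\ell=\mathcal C_\ell$. For any nonnegative penalty with $\mathrm{pen}(L)\le(1-\delta)M$,*

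$$\mathbb P\big(\|\tilde{\mathbf x}-\mathbf x^\star\|_n^2\ge(\delta/8)^4M\big)\to1.$$

*(b) If $B/A\to0$ or $A/B\to0$, then, in probability,*

$$\frac{\Omega}{\psi(L)}\to1,\qquad\frac{\|\hat{\mathbf x}_L-\mathbf x^\star\|_n^2}{\psi(L)}\to\begin{cases}1&\text{if }B/A\to0,\\1/3&\text{if }A/B\to0.\end{cases}$$

Both regimes occur. With $\sigma=1$, $F=G$ and $L=d\to\infty$, the choice $n=d^3$ gives $B/A\to0$, and the choice $n=d$ gives $A/B\to0$.

Now consider the penalties $(\sqrt{aA}+\sqrt{bB})^2$, with fixed $a,b\ge0$. If $a>1$ and $b>1$, Theorem 2.1 applies. If $a<1$ or $b<1$, take $\mathcal L=\{D,L\}$ in the corresponding example. The right side of (5) is then $C\sigma^2$, whereas the risk divided by $\sigma^2$ tends to infinity by part (a). So (5) fails for all constants $K$ and $C$. Neither constant in (2) can be lowered, even at the price of raising the other.

Part (b) bears on the slope heuristics used in [9], which doubles an estimated minimal penalty. The ideal penalty of the model $\mathcal C_L$ is

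$$2\sigma\langle\boldsymbol\xi,\hat{\mathbf x}_L-\mathbf x^\star\rangle_n=\Omega+\|\hat{\mathbf x}_L-\mathbf x^\star\|_n^2.$$

At the configurations (7), its ratio to $\Omega$ tends to $2$ when $A$ dominates and to $4/3$ when $B$ dominates. Ratios different from $2$ were found for linear smoothers by Arlot and Bach [1].

Fischer also suggests distributing the $x_i^\star$ uniformly along the curve as a possible route to a bound that vanishes with $n$. For the present loss, Remark 4.1 shows that this is impossible, even on a known segment.

These results have some limits. If $d$ is bounded and $\ell\ge\sigma$, then $R(\ell)$ is of order $\sigma^2$, and the improvement over [9] consists in removing the logarithm and the assumptions. When $A$ and $B$ are comparable, Theorems 2.1 and 3.2 locate the minimal penalty only within a factor $4$. We do not treat the boundary case $\eta=1$, or the numerical minimization of (4).

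## 4 Proofs

By rescaling, we assume $\sigma=1$ throughout.

We use the following standard facts (see Boucheron, Lugosi and Massart [5]). If $\Phi$ is an $a$-Lipschitz function of a standard Gaussian vector, then

$$\operatorname{Var}\Phi\le a^2,\qquad\mathbb P\big(\Phi>\mathbb E\Phi+a\sqrt{2u}\big)\le e^{-u}\quad(u>0).\tag{8}$$

For $N$ such functions,

$$\mathbb E\max_j\Phi_j\le\max_j\mathbb E\Phi_j+a\sqrt{2\ln N}.\tag{9}$$

If $\zeta$ is standard Gaussian in $\mathbb R^p$, then $\mathbb E|\zeta|\le\sqrt p$ and $\operatorname{Var}|\zeta|\le1$, so

$$\mathbb E(|\zeta|-\sqrt p)_+^2\le1.\tag{10}$$

The width $w$ is translation invariant and additive under Minkowski sums. If $T$ lies in the centered $\|\cdot\|_n$-ball of radius $r$, then $\sup_{\mathbf x\in T}\langle\boldsymbol\xi,\mathbf x\rangle_n$ is $(r/\sqrt n)$-Lipschitz in $\boldsymbol\xi$. For $N$ subsets of this ball, (9) gives

$$w\Big(\bigcup_jT_j\Big)\le\max_jw(T_j)+r\sqrt{\frac{2\ln N}n}.\tag{11}$$

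### 4.1 Proof of Lemma 2.1

The Lipschitz property gives $f_1(t)\le t$ and $D-f_1(t)\le\ell-t$, which is the first claim.

Take a partition of $[0,\ell]$. Let $a_j$ be the increments of $f_1$, and $b_j$ the norms of the increments of $g$. By the triangle inequality in the plane,

$$\ell\ge\sum_j\sqrt{a_j^2+b_j^2}\ge\Big(D^2+\big(\textstyle\sum_jb_j\big)^2\Big)^{1/2}.$$

Hence $\sum_jb_j\le\lambda$. ∎

### 4.2 Proof of Lemma 2.2

The set $\mathcal V$ is convex and symmetric. Therefore $(T-T)/2$ lies in $\mathcal V$ and in the centered ball of radius $r$, and it has the same width as $T$. We may thus assume that the ball is centered.

We shall write the noise as a small term plus the increments of a bounded sequence. This is the duality behind the taut string (Mammen and van de Geer [15], Lifshits and Setterqvist [14]). We construct the decomposition from a linear filter, of the kind used for least energy approximation by Kabluchko and Lifshits [12], followed by a truncation.

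*The filter.* Extend $(\xi_i)$ to an independent standard Gaussian sequence in $\mathbb R^p$ indexed by $\mathbb Z$. For $a>0$, let $(y_i)$ be its image under the stationary filter with transfer function

$$h(\omega)=\frac1{1+2a(1-\cos\omega)}.$$

Put $z_i=a(y_i-y_{i+1})$. Then

$$\xi_i=y_i+z_i-z_{i-1}.$$

The averages of $h$ and $h^2$ over $[-\pi,\pi]$ are

$$I_1=(1+4a)^{-1/2},\qquad I_2=(1+2a)(1+4a)^{-3/2}.$$

Each coordinate of $y_i$ has variance $I_2$. Since $2a(1-\cos\omega)h^2=h-h^2$, each coordinate of $z_i$ has variance

$$s^2=a(I_1-I_2)=2a^2(1+4a)^{-3/2}.$$

As $a$ varies, $s$ takes every value in $(0,\infty)$. Moreover,

$$16s^2I_2=\frac{32a^2+64a^3}{(1+4a)^3}\le1.\tag{12}$$

The cross-covariance matrix of $z_i$ and $z_{i-1}$ is $\varrho s^2$ times the identity, for some $\varrho\in[-1,1]$. The variance of a coordinate of $z_i-z_{i-1}$ is the average of $(1-h)^2$, so

$$2s^2(1-\varrho)\le1.\tag{13}$$

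*The truncation.* Define the Lipschitz map $\varphi(u)=(1-\sqrt p/|u|)_+\,u$, with $\varphi(0)=0$. Put

$$\bar z_i=z_i-s\varphi(z_i/s),\qquad e_i=s\varphi(z_i/s)-s\varphi(z_{i-1}/s).$$

Then $|\bar z_i|\le s\sqrt p$ and $\xi_i=y_i+e_i+\bar z_i-\bar z_{i-1}$.

The Jacobian of $\varphi$ vanishes for $|u|<\sqrt p$. For $|u|>\sqrt p$, it is symmetric with eigenvalue $1$ once and eigenvalue $1-\sqrt p/|u|$ with multiplicity $p-1$. Its squared Hilbert–Schmidt norm is therefore at most $1+(|u|-\sqrt p)_+^2$.

Let $c_k$ be the squared $L^2$ norm of the component of degree $k$ in the Hermite expansion of $\varphi$. By (10),

$$\sum_kkc_k=\mathbb E\|\nabla\varphi(\zeta)\|_{\rm HS}^2\le2.$$

Using $1-\varrho^k\le k(1-\varrho)$ and (13), we obtain

$$\mathbb E|e_i|^2=2s^2\sum_k(1-\varrho^k)c_k\le2.\tag{14}$$

*Conclusion.* For $\mathbf g\in\mathcal V$, summation by parts gives

$$\sum_{i=1}^n(\bar z_i-\bar z_{i-1})\cdot g_i=\sum_{i=0}^n\bar z_i\cdot(g_i-g_{i+1})\le s\sqrt p\,\lambda.$$

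If also $\|\mathbf g\|_n\le r$, then $\langle\boldsymbol\xi,\mathbf g\rangle_n\le r\|\mathbf y\|_n+r\|\mathbf e\|_n+s\sqrt p\,\lambda/n$. By (12) and (14),

$$w(T)\le\frac{r\sqrt p}{4s}+\sqrt2\,r+\frac{s\sqrt p\,\lambda}n.$$

Taking the infimum over $s>0$ proves the lemma. ∎

### 4.3 Proof of Lemma 2.3

We use a chaining argument in the manner of Dudley [7]. For each $\mathbf x\in T$, fix a representation $x_i=\mathbf f(t_i)$, with $\mathbf f=(f_1,g)$ as in Lemma 2.1. For $k\ge0$, put

$$t_i^k=2^{-k}\lfloor2^kt_i\rfloor,\qquad x_i^k=\mathbf f(t_i^k).$$

Define

$$T_0=\{\mathbf x^0-\mathbf x^\star:\mathbf x\in T\},\qquad T_k=\{\mathbf x^k-\mathbf x^{k-1}:\mathbf x\in T\}\quad(k\ge1).$$

These sets lie in centered balls of radii $r+1$ and $2^{-k}$, respectively. Since $\|\mathbf x^k-\mathbf x\|_n\le2^{-k}$, we have $w(T)\le\sum_{k\ge0}w(T_k)$.

*Counting the parameter vectors.* Let $m_i=\lfloor x_{i1}-x_{i1}^\star\rfloor$, where the second index denotes the first coordinate. Then $\sum_i|m_i|\le n(r+1)\le2nr$. The number of such integer vectors is at most

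$$e^n\Big(\sum_{m\in\mathbb Z}e^{-|m|/(2r)}\Big)^n\le\big(e(1+4r)\big)^n\le(5er)^n.$$

By Lemma 2.1,

$$t_i^0-x_{i1}^\star-m_i=(t_i^0-t_i)+(t_i-f_1(t_i))+(x_{i1}-x_{i1}^\star-m_i)\in(-1,\tau+1).$$

Given $m_i$, the integer $t_i^0$ thus has at most $\tau+3\le3(1+\tau)$ possible values. As $15e<41$, the vector $\mathbf t^0$ takes at most $e^{nH}$ values when $\mathbf x$ ranges over $T$. Consequently $\mathbf t^k$ takes at most $e^{nH}2^{nk}$ values.

*The first level.* Fix a value of $\mathbf t^0$, and order the indices so that $t_i^0$ is nondecreasing. By Lemma 2.1, the transverse parts of the corresponding tuples $\mathbf x^0$ belong to $\mathcal V$, with $p=d-1$. They also lie in a ball of radius $r+1$.

By Lemma 2.2, they contribute at most $\sqrt{q(r+1)}+\sqrt2(r+1)$ to the width. The first coordinates contribute at most $r+1$, by the Cauchy–Schwarz inequality. Applying (11) over the values of $\mathbf t^0$ gives

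$$w(T_0)\le\sqrt{qr}+\sqrt q+(r+1)\big(3+\sqrt{2H}\big).\tag{15}$$

*The finer levels.* Fix $k\ge1$ and a value of $\mathbf t^k$. Let $n_j$ be the number of indices $i$ with $t_i^k=j2^{-k}$, and let $W_j$ be the sum of their transverse noise vectors.

For all these indices, the transverse part of $x_i^k-x_i^{k-1}$ is the same vector $b_j$. It is zero if $j$ is even, and equals $g(j2^{-k})-g((j-1)2^{-k})$ if $j$ is odd. Hence $|b_j|\le2^{-k}$ and $\sum_j|b_j|\le\lambda$, so that $\sum_j|b_j|^2\le2^{-k}\lambda$. It follows that

$$\begin{aligned}\sum_jW_j\cdot b_j&\le\sum_j\sqrt{dn_j}\,|b_j|+2^{-k}\sum_j\big(|W_j|-\sqrt{dn_j}\big)_+\\&\le\sqrt{dn2^{-k}\lambda}+2^{-k}\sum_j\big(|W_j|-\sqrt{dn_j}\big)_+.\end{aligned}$$

For fixed $\mathbf t^k$, the last sum does not depend on the curve. By (10), its expectation is at most $\sum_j\sqrt{n_j}\le n$. The first coordinates add at most $2^{-k}$ to the width. Dividing the display by $n$ and applying (11) over the values of $\mathbf t^k$, we find

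$$w(T_k)\le2^{-k/2}\sqrt q+2^{-k}\big(2+\sqrt{2H}+\sqrt{2k\ln2}\big).$$

The sum of these bounds over $k\ge1$ is at most $3\sqrt q+\sqrt{2H}+4$. Adding (15) and using $3r+7\le10r$ completes the proof. ∎

### 4.4 Proof of Lemma 2.4

The functions $A$ and $B$ increase continuously from $0$ to $\infty$. For each integer $k\ge1$, define $\ell_k$ by $A(\ell_k)+B(\ell_k)=k$. For integers $k,m\ge1$, set

$$T_{k,m}=\{\mathbf x\in\mathcal C_{\ell_k}:\|\mathbf x-\mathbf x^\star\|_n\le m\}.$$

Ignoring the empty sets, define

$$U=\sup_{k,m}\left(\frac1m\Big[\sup_{\mathbf x\in T_{k,m}}\langle\boldsymbol\xi,\mathbf x-\mathbf x^\star\rangle_n-w(T_{k,m})\Big]-2\sqrt{\ln(2km)}\right)_+.$$

By (8) and a union bound,

$$\mathbb P(U>\sqrt{2u})\le e^{-u}\sum_{k,m}(2km)^{-2}\le e^{-u}.$$

In particular, $\mathbb EU^2\le2$.

Now let $\ell\ge D$, $\mathbf x\in\mathcal C_\ell$ and $r=\|\mathbf x-\mathbf x^\star\|_n$. Evaluate $A,B,q$ at $\ell$, and take $k=\lfloor A+B\rfloor+1$ and $m=\lfloor r\rfloor+1$. Then $\mathbf x\in T_{k,m}$, $A(\ell_k)\le A+1$ and $B(\ell_k)\le B+1$. Since

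$$\sqrt q=2(B/3)^{3/4}\le B^{3/4},\tag{16}$$

subadditivity of $t\mapsto t^{3/4}$ also gives $\sqrt{q(\ell_k)}\le\sqrt q+1$. By Lemma 2.3,

$$\begin{aligned}\langle\boldsymbol\xi,\mathbf x-\mathbf x^\star\rangle_n\le{}&(\sqrt q+1)(\sqrt r+5)+(r+3)\Big(\sqrt A+1+\sqrt{2\ln(41m)}\Big)\\&+m\Big(10+2\sqrt{\ln(2km)}+U\Big).\end{aligned}$$

Put $Q=1+r^2+A+B$. Then $k\le Q$, $m\le2\sqrt Q$ and $\sqrt q\le Q^{3/4}$. For an absolute constant $C_0$, we therefore have

$$2\langle\boldsymbol\xi,\mathbf x-\mathbf x^\star\rangle_n\le2r\sqrt A+2\sqrt{qr}+C_0Q^{3/4}+4U\sqrt Q.$$

Finally, $C_0Q^{3/4}\le\varepsilon Q/2+C_1(\varepsilon)$ and $4U\sqrt Q\le\varepsilon Q/2+8U^2/\varepsilon$. The lemma holds with $Z=\varepsilon+C_1(\varepsilon)+8U^2/\varepsilon$. ∎

### 4.5 Proof of Theorem 2.1

Put $\alpha=1-1/K$, so that $1/\eta<\alpha<1$. Let $\beta$ be the midpoint of $1/\eta$ and $\alpha$, and let $\varepsilon=\min\{\alpha-\beta,\eta-1/\beta\}>0$.

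For $0<\gamma\le1$, differentiation gives

$$\max_{r\ge0}\big(2\sqrt{qr}-\gamma r^2\big)=B\gamma^{-1/3}\le B/\gamma.$$

If $\ell>D$, take $\gamma=\beta\sqrt B/(\sqrt A+\sqrt B)$ and add the inequality $2r\sqrt A\le(\beta-\gamma)r^2+A/(\beta-\gamma)$. This yields

$$2r\sqrt A+2\sqrt{qr}\le\beta r^2+\beta^{-1}(\sqrt A+\sqrt B)^2,$$

which also holds trivially for $\ell=D$. By Lemma 2.4, for all $\ell$ and all $\mathbf x\in\mathcal C_\ell$,

$$2\langle\boldsymbol\xi,\mathbf x-\mathbf x^\star\rangle_n\le\alpha\|\mathbf x-\mathbf x^\star\|_n^2+\eta(\sqrt A+\sqrt B)^2+Z.$$

The Cauchy–Schwarz inequality gives a second bound,

$$2\langle\boldsymbol\xi,\mathbf x-\mathbf x^\star\rangle_n\le\alpha\|\mathbf x-\mathbf x^\star\|_n^2+\eta d+Z',\qquad Z'=\big(\|\boldsymbol\xi\|_n^2/\alpha-\eta d\big)_+.$$

The variable $\|\boldsymbol\xi\|_n^2$ has mean $d$ and variance $2d/n$. Since $(y-c)_+\le y^2/(4c)$ for $c>0$, we get $\mathbb EZ'\le1/(2\alpha(\alpha\eta-1))$. Together, the two bounds give

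$$2\langle\boldsymbol\xi,\mathbf x-\mathbf x^\star\rangle_n\le\alpha\|\mathbf x-\mathbf x^\star\|_n^2+\eta\psi(\ell)+Z+Z'.\tag{17}$$

We finish with the usual comparison of penalized criteria (Birgé and Massart [3], Massart [16]). Fix $\ell\in\mathcal L$ and $\mathbf y\in\mathcal S_\ell$. Minimality in (4) implies

$$\|\tilde{\mathbf x}-\mathbf x^\star\|_n^2\le\|\mathbf y-\mathbf x^\star\|_n^2+\mathrm{pen}(\ell)-\mathrm{pen}(\hat\ell)+2\langle\boldsymbol\xi,\tilde{\mathbf x}-\mathbf x^\star\rangle_n-2\langle\boldsymbol\xi,\mathbf y-\mathbf x^\star\rangle_n.$$

Apply (17) to $(\hat\ell,\tilde{\mathbf x})$ and use $\mathrm{pen}(\hat\ell)\ge\eta\psi(\hat\ell)$. We obtain

$$\frac1K\|\tilde{\mathbf x}-\mathbf x^\star\|_n^2\le\|\mathbf y-\mathbf x^\star\|_n^2+\mathrm{pen}(\ell)+Z+Z'-2\langle\boldsymbol\xi,\mathbf y-\mathbf x^\star\rangle_n.$$

The last term is centered. Taking expectations, and then the infimum over $\ell$ and $\mathbf y$, proves (5). ∎

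### 4.6 Proof of Theorem 3.1

*Upper bound.* If $\ell\le1$, the constant estimator $(F,\dots,F)$ has loss at most $\ell^2\le\rho(\ell)$.

Let $\ell\ge1$ and $\mathbf x^\star\in\mathcal C_\ell$. By Lemma 2.1, each $x_i^\star$ has first coordinate in $[-\tau,D+\tau]$ and transverse norm at most $\lambda$. Its squared distance to $[F,G]$ is thus at most $\tau^2+\lambda^2\le2\lambda^2$. We use the two lengths $\ell$ and $D$ in (5), noting that $\psi(D)=0$. This gives

$$\mathbb E\|\tilde{\mathbf x}-\mathbf x^\star\|_n^2\le K\min\{\eta\psi(\ell),2\lambda^2\}+C\le C'(\eta)\rho(\ell).$$

Both assertions of the theorem will now follow from the lower bound $R(\ell)\ge c\rho(\ell)$.

*Lower bound.* We use a form of Assouad's argument (see Tsybakov [20]).

**Lemma 4.1.** *Let $\mathbf v_1,\dots,\mathbf v_J\in(\mathbb R^d)^n$ be orthogonal, with $n\|\mathbf v_j\|_n^2\le1$. Let $\mathbf x^\star=\mathbf x^0+\sum_j\omega_j\mathbf v_j$, where $\mathbf x^0$ is fixed and $\omega$ is uniform on $\{0,1\}^J$. Then every estimator has average risk at least $\frac1{16}\sum_j\|\mathbf v_j\|_n^2$.*

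*Proof.* In the Euclidean space $\mathbb R^{nd}$, the coordinate of $\mathbf x^\star$ along $\mathbf v_j$ takes two equally likely values at distance $b_j=\sqrt n\|\mathbf v_j\|_n\le1$. The component of $\mathbf X$ orthogonal to $\mathbf v_j$ carries no information on $\omega_j$. Any test of $\omega_j$ therefore errs with probability at least $\mathbb P(\mathcal N(0,1)>1/2)>1/4$. So this coordinate contributes at least $b_j^2/16$ to the squared Euclidean risk. Sum over $j$ and divide by $n$. ∎

We exhibit three such cubes inside $\mathcal C_\ell$.

*First cube.* Let $b=\min\{\ell,1\}/2$, and let each $x_i$ be either $0$ or $(b,0,\dots,0)$. The path from $F$ to $G$ through the latter point has length $\max\{D,2b-D\}\le\ell$. Lemma 4.1 gives

$$R(\ell)\ge\min\{\ell^2,1\}/64.\tag{18}$$

*Second cube.* Suppose $\tau\ge2$, and let $m=\min\{d,\lfloor\log_2\tau\rfloor\}$. A cyclic Gray code visits all points of $\{0,1\}^m\times\{0\}^{d-m}$ along a closed path of length $2^m\le\tau$ starting at $F$. Follow this path by the segment $[F,G]$.

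Each $x_i$ may now be any of these $2^m$ points. Lemma 4.1, with $J=nm$, gives $R(\ell)\ge m/16\ge\min\{A,d\}/64$.

If $\tau<2$, then $A\le3$, so $\min\{\lambda^2,A\}\le3\min\{\ell^2,1\}$ and (18) applies. In both cases,

$$R(\ell)\ge c\min\{\lambda^2,A,d\}.\tag{19}$$

*Third cube.* Let $p=d-1$ and $k\in\{1,\dots,n\}$, and put

$$b=\min\Big\{\frac{\lambda}{2k\sqrt p},\sqrt{\frac kn}\Big\}.$$

Form $k$ groups of $\lfloor n/k\rfloor$ indices, and place any remaining points at $F$. Place all points of group $j$ at $(jD/(k+1),g_j)$, where $g_j\in\{0,b\}^p$ is arbitrary. The polygonal line from $F$ to $G$ through these $k$ locations has length at most

$$\sqrt{D^2+(k+1)^2pb^2}\le\sqrt{D^2+\lambda^2}=\ell.$$

This cube has $kp$ orthogonal edges, each with $n\|\mathbf v\|_n^2=\lfloor n/k\rfloor b^2\le1$. Since $k\lfloor n/k\rfloor\ge n/2$, Lemma 4.1 gives

$$R(\ell)\ge\frac{pb^2}{32}\ge\frac1{128}\min\Big\{\frac{\lambda^2}{k^2},\frac{pk}n\Big\}.$$

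Let $k_*=(n\lambda^2/p)^{1/3}$. If $k_*<1$, take $k=1$, for which the minimum is $\lambda^2$. If $k_*>n$, take $k=n$, for which it is $p$. Otherwise take $k=\lfloor k_*\rfloor$, for which it is at least $\frac12(p\lambda/n)^{2/3}$. As $p\ge d/2$,

$$R(\ell)\ge c\min\{\lambda^2,B,d\}.\tag{20}$$

Finally,

$$\min\{\lambda^2,\psi\}\le2\min\{\lambda^2,A,d\}+2\min\{\lambda^2,B,d\}.$$

Thus (18), (19) and (20) imply $R(\ell)\ge c\rho(\ell)$, after adjusting $c$. ∎

**Remark 4.1.** In the original units, suppose that $D\ge\sigma$ and that the $x_i^\star$ are independent and uniform on $[F,G]$. Put $b=D/(2\lceil D/\sigma\rceil)\in[\sigma/4,\sigma/2]$. The uniform law on $[0,D]$ is a mixture of uniform laws on pairs $\{t,t+b\}$. Conditioning on the $n$ pairs and applying Lemma 4.1, we see that every estimator has average risk at least $\sigma^2/256$, for every $n$.

### 4.7 Proof of Lemma 3.1

We have

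$$\Omega=\max_{\mathbf x\in\mathcal C_L}\big\{2\langle\boldsymbol\xi,\mathbf x-\mathbf x^\star\rangle_n-\|\mathbf x-\mathbf x^\star\|_n^2\big\},\tag{21}$$

so it suffices to construct a suitable $\mathbf x$ from the noise. By splitting the sequence, we may treat the two cases of (7) separately. Note that (6) forces $d\to\infty$.

*Case $A\ge B$.* We use a curve with many spokes, whose directions are obtained by random coding. Let $N=\lfloor\tau/(2\sqrt A)\rfloor$. Then $N\to\infty$ and $2\ln N\sim A=o(d)$.

Let $\zeta,\gamma_1,\dots,\gamma_N$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $u_j=\gamma_j/|\gamma_j|$. Then

$$\max_j\zeta\cdot\gamma_j\le\Big(\max_j|\gamma_j|\Big)\Big(\max_j(\zeta\cdot u_j)_+\Big).$$

The expected maximum of $N$ independent standard normal variables is $(1+o(1))\sqrt{2\ln N}$. Conditioning on $\zeta$, we find that the left side has expectation $(1+o(1))\sqrt{dA}$. The two factors on the right are independent. By (9), the first has expectation at most $\sqrt d+\sqrt{2\ln N}=(1+o(1))\sqrt d$. Hence there are deterministic unit vectors $u_1,\dots,u_N$ such that

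$$\mu:=\mathbb E\max_j(\zeta\cdot u_j)_+\ge(1-o(1))\sqrt A.$$

Consider the curve that runs out and back along each segment $[0,\sqrt A\,u_j]$ and then goes to $G$. Its length is $2N\sqrt A+D\le L$. Choose $x_i$ among $0,\sqrt A\,u_1,\dots,\sqrt A\,u_N$ to maximize $\xi_i\cdot x_i$. By (21),

$$\Omega\ge2\sqrt A\cdot\frac1n\sum_{i=1}^n\max_j(\xi_i\cdot u_j)_+-A.$$

The average has mean $\mu$ and, by (8), variance at most $1$. Since $A\to\infty$, we get $\Omega\ge(1-o_{\mathbb P}(1))A$.

*Case $A<B$.* We smooth the transverse noise. Fix $\theta\in(0,1)$, put $p=d-1$, and let

$$k=\frac\theta\pi\Big(\frac{4n\lambda^2}p\Big)^{1/3}.$$

This real number is of the same order as $\lambda/\sqrt B$ and as $nB/d$. By (6), $k\to\infty$ and $k/n\to0$.

The vectors $\phi_j(i)=\sqrt{2/(n+1)}\,\sin(\pi ij/(n+1))$, for $1\le j\le n$, form an orthonormal basis of $\mathbb R^n$. They diagonalize the discrete Dirichlet Laplacian, with eigenvalues

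$$4\sin^2\frac{\pi j}{2(n+1)}\le\Big(\frac{\pi j}{n+1}\Big)^2.$$

Write the transverse part of $\xi_i$ as $\sum_j\phi_j(i)\zeta_j$. The $\zeta_j$ are independent standard Gaussian vectors in $\mathbb R^p$. For $0\le i\le n+1$, define

$$h_j=\frac1{1+(j/k)^2},\qquad g_i=\sum_{j=1}^nh_j\phi_j(i)\zeta_j,\qquad x_i=\Big(\frac{iD}{n+1},g_i\Big).$$

Then $x_0=F$ and $x_{n+1}=G$. Riemann sums give

$$\sum_{j=1}^n(j/k)^2h_j^2\sim k\int_0^\infty\frac{t^2\,dt}{(1+t^2)^2}=\frac{\pi k}4,\qquad\sum_{j=1}^n(2h_j-h_j^2)\sim\frac{3\pi k}4.$$

In both sums the terms lie in $[0,1]$. By Chebyshev's inequality, the same equivalents hold in probability after multiplying the $j$th term by $|\zeta_j|^2/p$. Consequently,

$$(n+1)\sum_{i=0}^n|g_{i+1}-g_i|^2\le\frac{\pi^2}n\sum_jj^2h_j^2|\zeta_j|^2=(1+o_{\mathbb P}(1))\frac{\pi^3pk^3}{4n}=(\theta^3+o_{\mathbb P}(1))\lambda^2.$$

By the Cauchy–Schwarz inequality, the squared length of the polygonal line $x_0,\dots,x_{n+1}$ is at most $D^2$ plus the left side. Thus $(x_1,\dots,x_n)\in\mathcal C_L$ with probability tending to one. On this event, (21) gives

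$$\Omega\ge\frac1n\sum_j(2h_j-h_j^2)|\zeta_j|^2=(1+o_{\mathbb P}(1))\frac{3\pi pk}{4n}=(\theta+o_{\mathbb P}(1))B.$$

Since $\theta<1$ is arbitrary, the lemma follows. ∎

### 4.8 Proof of Theorem 3.2

For $\mathbf x\in\mathcal C_L$, put $s=\|\mathbf x-\mathbf x^\star\|_n/\sqrt M$. By Lemma 2.4 and (16), for each fixed $\varepsilon>0$,

$$\frac{\|\mathbf X-\mathbf x^\star\|_n^2-\|\mathbf X-\mathbf x\|_n^2}M\le2s\sqrt{\frac AM}+4\Big(\frac B{3M}\Big)^{3/4}\sqrt s-s^2+\varepsilon(s^2+2)+\frac ZM.\tag{22}$$

Here $Z/M\to0$ in probability, because $M\to\infty$.

(a) We have $\tilde{\mathbf x}\in\mathcal C_L$. Minimality in (4) and nonnegativity of the penalty give

$$\|\mathbf X-\tilde{\mathbf x}\|_n^2\le\|\mathbf X-\hat{\mathbf x}_L\|_n^2+(1-\delta)M.$$

By Lemma 3.1, the left side of (22) at $\mathbf x=\tilde{\mathbf x}$ is at least $\delta-o_{\mathbb P}(1)$. Take $\varepsilon=\delta/8$. With probability tending to one, we obtain $2s+2\sqrt s\ge\delta/2$. This implies $\sqrt s\ge\delta/8$, which is the claim.

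(b) Apply (22) to $\hat{\mathbf x}_L$. The left side is $\Omega/M\ge0$, so the choice $\varepsilon=1/2$ shows that $s$ is bounded in probability. Since $\varepsilon$ is arbitrary, (22) and Lemma 3.1 give

$$1-o_{\mathbb P}(1)\le\Omega/M\le\chi(s)+o_{\mathbb P}(1),$$

where

$$\chi(s)=\begin{cases}2s-s^2&\text{if }B/A\to0,\\4\cdot3^{-3/4}\sqrt s-s^2&\text{if }A/B\to0.\end{cases}$$

Both functions are strictly concave with maximum $1$. The first attains it at $s^2=1$, and the second at $s^2=1/3$. Therefore, in probability, $\Omega/M\to1$ and $s^2$ converges to the stated value. In either regime, (6) gives $\psi(L)/M\to1$, which completes the proof. ∎
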